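\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Cp}{\mathbb{C}_+}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact Limits of Linear Time-Invariant Integral Consensus Control Under Unmatched Disturbances: The Case of Nearly Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how well identical linear time-invariant controllers can reject constant disturbances in a network of double integrators, when they must work for every number of agents. Each agent measures its own velocity and, with a delay $\tau$, a weighted sum of relative positions whose weights add up to at most $\Delta$. No communication or absolute position is available. The weights may differ from those of an undirected graph by a relative error $\varepsilon$. Matched disturbances can be rejected exactly. For unmatched disturbances, we prove that the infimum of the steady-state local error per unit of disturbance is $\varepsilon\Delta\tau$ when the weight errors are constant, and we give a leaky integral action that approaches it. If stability is also required under time-varying errors, the infimum becomes $\Delta\tau$ for every $\varepsilon>0$, the same as for arbitrary switching directed graphs. It is zero if the errors remain symmetric and $\varepsilon<1$. The jump follows from a result on general single-input single-output linear agents with a pole on the imaginary axis: tolerating arbitrarily small time-varying errors on all undirected graphs forces the circle criterion for directed graphs.
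\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, integral action, directed networks, unmatched disturbances, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}

A consensus controller is most useful when it can be designed once and installed on any number of agents. On undirected graphs this is possible even under constant disturbances, since the Laplacian spectrum is real and a simple integral action removes the steady-state error \cite{AND}.

An undirected graph is, however, an idealization. When two agents measure their relative position with their own sensors, the two gains are never exactly equal, nor exactly constant. The actual graph is then directed, and its complex eigenvalues enter the stability test \cite{FAX}.

For directed graphs, Romero and Navarro-Alarcon \cite{ROM} proposed linear integral controllers as an alternative to discontinuous and high-gain designs. They treat matched disturbances, which act on the input, and unmatched ones, such as a bias in the velocity measurement. Their gain conditions depend on the graph through the solution of a Lyapunov equation. In the unmatched case, their controller also uses absolute positions, and the agents settle on a common oscillation. This raises the question of what such simple controllers can achieve without this information.

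The known answers are mostly qualitative. Exact rejection of an unmatched disturbance puts two integrators in the loop. Such loops amplify disturbances along a chain \cite{SEI}, and with fixed gains they lose stability on large directed or asymmetric rings \cite{CAN,TEG}. Related restrictions on size-independent linear protocols appear in \cite{LIU}. The usual remedies are additional information exchange \cite{HAN}, a leak in the integrator \cite{WEI}, or, for vehicle strings, a time headway, on which lower bounds are known \cite{MID}. To our knowledge, the best accuracy available for a given amount of asymmetry has not been determined. Nor has it been settled whether a nearly undirected network allows nearly perfect rejection.

In this paper, we answer both questions for identical linear time-invariant (LTI) controllers of any order that do not communicate. Let $\Delta$ bound the weighted degrees, let $\tau$ be the measurement delay, and let $\varepsilon$ bound the relative errors of the weights. The contributions are the following:
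\begin{itemize}
\item For constant errors, we prove that the optimal steady-state local error per unit of unmatched disturbance is $\varepsilon\Delta\tau$. An explicit leaky integral action approaches this value and rejects matched disturbances exactly.
\item When stability is required under time-varying errors, we prove that the optimum is $\Delta\tau$ for every $\varepsilon>0$. By this measure, a nearly undirected network is no better than an arbitrary switching directed one.
\item Behind this jump is a general fact. If identical single-input single-output LTI agents with a pole on the imaginary axis tolerate small time-varying errors on all undirected graphs, then they satisfy the circle criterion.
\item For time-varying but symmetric errors with $\varepsilon<1$, we prove that the optimum is zero. The jump therefore needs both asymmetry and time variation.
\end{itemize}

The case of constant errors builds on three known ideas. The first is an elliptic bound on the spectrum, conjectured by Uhl and Seifert \cite{UHL} and recently proved by Kolchinsky, Ohga and Ito \cite{KOL}. The others are the conformal mapping approach to gain margins \cite{KHA} and the use of ellipses in Chebyshev iteration \cite{MAN}. The time-varying lower bound is not spectral, and rests on an explicit construction of a diverging network.

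Section II states the problem and the preliminary results. Section III proves the main result, Section IV works out two examples, and Section V concludes.

\paragraph*{Notation} $\I$ is the imaginary unit, $\Cp=\{s:\Re s>0\}$, and $\mathbf 1$ is the vector of ones. For $\varepsilon\in[0,1]$ we set
\[
p=\frac{1+\varepsilon}{2},\qquad q=\frac{1-\varepsilon}{2},\qquad J(z)=\frac pz+qz,\qquad
E_\varepsilon=\{a+\I\varepsilon b:\ a,b\in\mathbb R,\ a^2+b^2\le1\}.
\]
The Joukowski map $J$ sends the open unit disc conformally onto the complement of the ellipse $E_\varepsilon$ in the Riemann sphere.

\section{Problem Formulation}

A network of $N\ge2$ agents is given by piecewise continuous weights $a_{ij}(t)\ge0$, with $a_{ii}=0$. Its Laplacian $L(t)$ defines the local errors
\[
\zeta_i=(Lx)_i=\sum_{j}a_{ij}(t)(x_i-x_j).
\]
The number $\Delta>0$ is fixed throughout.

\begin{assumption}\em\label{as}
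The degrees satisfy $\sum_ja_{ij}(t)\le\Delta$. Moreover, there are an agent $k$ and numbers $t_0,a_0>0$ such that, for every $t$, all agents can be reached from $k$ along edges $j\to i$ with $\int_t^{t+t_0}a_{ij}\ge a_0$.
\end{assumption}

The matrix $P=I-L/\Delta$ is then stochastic. For constant weights, the second condition means that the graph has a directed spanning tree, and we define $v$ by $v^\top L=0$, $v^\top\mathbf 1=1$.

We consider three classes of networks, each containing all sizes $N$:
\begin{itemize}
\item $\mathcal V_\varepsilon$ consists of the networks that satisfy Assumption~\ref{as} and admit constants $c_{ij}=c_{ji}\ge0$ with
\begin{equation}\label{near}
|a_{ij}(t)-c_{ij}|\le\varepsilon c_{ij}\qquad\text{for all } i,j,t.
\end{equation}
\item $\mathcal C_\varepsilon\subset\mathcal V_\varepsilon$ consists of those with constant weights.
\item $\mathcal S_\varepsilon\subset\mathcal V_\varepsilon$ consists of those with $a_{ij}(t)=a_{ji}(t)$ for all $t$.
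\end{itemize}
For $\varepsilon=0$, all three reduce to the connected undirected graphs. For $\varepsilon=1$, condition \eqref{near} always holds with $c_{ij}=\Delta$, so arbitrary directed graphs are included.

Two known results will be used. The first is a special case of the theorem in \cite{KOL}. We include a short proof for completeness.

\begin{lemma}\em\label{ell}
For a network in $\mathcal C_\varepsilon$, all eigenvalues of $P$ lie in $E_\varepsilon$.
\end{lemma}

\begin{proof}
The cases $\varepsilon=0,1$ are standard, so let $0<\varepsilon<1$. For $\varphi\notin\pi\mathbb Z$, the support function of $E_\varepsilon$ in the direction $e^{\I\varphi}$ is $\eta=|pe^{-\I\varphi}+qe^{\I\varphi}|\in(0,1)$. Put $\nu=2/(1-\eta^2)$. We claim that, for all $z,w\in\mathbb C$,
\begin{equation}\label{two}
p|z|^{\nu-2}\Re(e^{-\I\varphi}\bar zw)+q|w|^{\nu-2}\Re(e^{-\I\varphi}\bar wz)\le\eta\,(p|z|^\nu+q|w|^\nu).
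\end{equation}
By homogeneity and continuity, take $z=1$ and $|w|=e^u$. The left side is at most $|pe^{u-\I\varphi}+qe^{(\nu-1)u+\I\varphi}|$. After squaring and dividing by $2pqe^{\nu u}$, it suffices to show, with $A=\log(p/q)$, that
\[
\cosh(A-\eta^2\nu u)+\cos2\varphi\le\eta^2\big(\cosh(A-\nu u)+1\big).
\]
Equality holds at $u=0$. The inequality follows because convexity gives $\cosh(A-\eta^2\nu u)\le(1-\eta^2)\cosh A+\eta^2\cosh(A-\nu u)$.

By \eqref{near}, the matrix $B=(pP-qP^\top)/\varepsilon$ is nonnegative, and $P=pB+qB^\top$. Let $Pf=\mu f$ with $f\ne0$. Apply \eqref{two} to $(f_i,f_j)$, multiply by $B_{ij}$ and sum. This gives $\Re(e^{-\I\varphi}\mu)\sum_i|f_i|^\nu\le\eta\sum_i|f_i|^\nu$. Since this holds for a dense set of directions, $\mu\in E_\varepsilon$.
\end{proof}

\begin{lemma}\em\label{mor}
\cite{MOR} Let $\tau_0\ge0$, and let bounded, piecewise continuous weights $a_{ij}(t)\ge0$ satisfy the connectivity condition of Assumption~\ref{as}. Then the set of constant consensus states of
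$\dot\xi_i(t)=\sum_{j\ne i}a_{ij}(t)\,(\xi_j(t-\tau_0)-\xi_i(t))$
is uniformly exponentially stable.
\end{lemma}

The agents are the perturbed double integrators
\begin{equation}\label{sys}
\dot x_i=y_i+d_i^u,\qquad \dot y_i=u_i+d_i^m,\qquad x_i,y_i,u_i\in\mathbb R,
\end{equation}
with unknown constant disturbances $d_i^u$ (unmatched) and $d_i^m$ (matched). All agents run the same controller, whose only inputs are $y_i(t)$ and $\zeta_i(t-\tau)$, where $\tau\ge0$ is known. The controller may be any real causal LTI system with finitely many state variables. It may contain bounded point or distributed delays of retarded type.

Let $C(s)$ be the resulting transfer function from $-\zeta_i(t-\tau)$ to $y_i$. It is meromorphic and tends to zero as $|s|\to\infty$ in $\Re s\ge0$. The transfer function from $-\zeta_i$ to $x_i$ is
\[
G(s)=C(s)e^{-\tau s}/s .
\]
A controller is \emph{admissible} for a class if, on each network of the class and without disturbances, the difference between the states of any two agents tends to zero. Controller states are included.

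\begin{lemma}\em\label{off}
Let a controller be admissible for one of the three classes. Then $C(0)\neq0$, with $C(0)=\infty$ allowed. On every constant network of the class, for $d^m=0$,
\begin{equation}\label{ss}
\lim_{t\to\infty}\zeta_i(t)=\frac{d_i^u-v^\top d^u}{C(0)}.
\end{equation}
\end{lemma}

\begin{proof}
The differences obey an LTI retarded equation, for which attractivity implies exponential stability \cite{HAL}. Hence the limit exists and does not depend on the initial data. The matrix $L$ is invertible on its range, which contains $\tilde d=d^u-\mathbf 1v^\top d^u$. For zero initial data, the Laplace transform of $\zeta$ satisfies $s\hat\zeta(s)=(sL^{-1}+C(s)e^{-\tau s}I)^{-1}\tilde d$. This has a finite limit as $s\to0$, which excludes $C(0)=0$ and gives \eqref{ss}.
\end{proof}

We call $\kappa=1/|C(0)|$ the \emph{offset} of the controller. It is the steady-state local error per unit of unmatched disturbance when the weights are constant. Exact consensus under unmatched disturbances means $\kappa=0$.

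\paragraph*{Problem statement} For each class $\mathcal K$ above, find the infimum $\kappa^*(\mathcal K)$ of the offset over all admissible controllers. Also find controllers that approach it while rejecting matched disturbances exactly.

\section{Main Result}

\begin{theorem}\em\label{main}
For the agents \eqref{sys} and the LTI controllers of Section II,
\[
\kappa^*(\mathcal C_\varepsilon)=\varepsilon\Delta\tau
\quad\text{and}\quad
\kappa^*(\mathcal V_\varepsilon)=\Delta\tau
\qquad(0<\varepsilon\le1),
\]
and neither infimum is attained. Moreover, $\kappa^*(\mathcal S_\varepsilon)=0$ for $0\le\varepsilon<1$. All three values are approached by controllers that reject constant matched disturbances exactly.
\end{theorem}

We first construct the controllers for $\mathcal C_\varepsilon$ and $\mathcal V_\varepsilon$. We then prove the lower bounds, and finally treat symmetric errors.

\subsection*{Matched Disturbances}

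An inner loop makes $y_i$ follow a reference $r_i$:
\begin{equation}\label{inner}
u_i=\dot r_i-2(y_i-r_i)-b_i,\qquad \dot b_i=y_i-r_i .
\end{equation}
For parameters $\varepsilon\in[0,1]$ and $h>0$, the reference and its derivative are generated by
\begin{equation}\label{outer}
\begin{aligned}
p\,w_i(t)&=\zeta_i(t-\tau)+q\,z_i(t),\\
h^2\ddot z_i+2h\dot z_i+z_i&=w_i(t-\tau),\\
h^2\dot r_i+2hr_i+\int_{t-\tau}^tr_i(t')\,dt'&=-w_i(t)/\Delta .
\end{aligned}
\end{equation}
The first two lines form a leaky integral action. For small $h$, the signal $w_i$ accumulates the local error and retains the fraction $(1-\varepsilon)/(1+\varepsilon)$ of its value over each interval of length $\tau$.

\begin{proposition}\em\label{up}
The controller \eqref{inner}--\eqref{outer} is admissible for $\mathcal C_\varepsilon$. With $\varepsilon=1$, it is admissible for $\mathcal V_1$. On these networks, for all constant disturbances, $b_i\to d_i^m$ and the differences $x_i-x_j$ are bounded. If $d^u=0$, these differences tend to zero exponentially.
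\end{proposition}

\begin{proof}
The error $e_i=y_i-r_i$ satisfies $\dot e_i=-2e_i-(b_i-d_i^m)$ and $\dot b_i=e_i$. Hence $e_i\to0$ and $b_i\to d_i^m$ exponentially, on any network. It remains to study \eqref{outer} together with $\dot x_i=r_i+e_i+d_i^u$, where $e+d^u$ is an input.

\emph{Constant weights.} After triangularizing $L$, the dynamics of the differences split into one block for each nonzero eigenvalue $\lambda$. Put
\[
T(s)=e^{-\tau s}/(1+hs)^2 .
\]
Consider an unforced solution of such a block proportional to $e^{st}$, with $\Re s\ge0$. Its amplitudes satisfy $r=sx$, $z=Tw$ and
\begin{equation}\label{amp}
(p-qT)\,w=e^{-\tau s}\lambda x,\qquad (1+hs)^2(1-T)\,x=-w/\Delta .
\end{equation}
If $x=0$, the solution is zero. Otherwise $(1-T)(p-qT)=-\lambda T/\Delta$, that is,
\[
J(T(s))=1-\lambda/\Delta .
\]
For $s=0$ this gives $\lambda=0$. For $s\ne0$ we have $|T(s)|<1$, so the left side lies outside $E_\varepsilon$, contrary to Lemma~\ref{ell}. Thus every block is exponentially stable, which proves the claims.

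\emph{Time-varying weights, $\varepsilon=1$.} Here $w_i(t)=\zeta_i(t-\tau)$. Define $\xi(t)=(x+hr)(t+\tau/2)$. For $t\ge\tau$, and up to terms linear in the input $e+d^u$ over a bounded time window, \eqref{outer} gives
\[
h\dot x(t)=\xi(t-\tau/2)-x(t),\qquad
h\dot\xi(t)=P(t-\tau/2)\,x(t-\tau/2)-\xi(t).
\]
This is the system of Lemma~\ref{mor} on $2N$ nodes. It has the permanent edges $\xi_i\to x_i$, and an edge $x_j\to\xi_i$ for each edge $j\to i$. So $\xi_k$ is a root, and the consensus set is uniformly exponentially stable. By variation of constants, the distance to this set is bounded for bounded inputs, and decays exponentially when $d^u=0$. In the latter case $r(t)=(\xi(t-\tau/2)-x(t))/h$, $\zeta$, $z$ and $\dot z$ also tend to zero.
\end{proof}

\begin{corollary}\em\label{upoff}
The controller \eqref{inner}--\eqref{outer} has offset $\kappa=\varepsilon\Delta(\tau+2h)$. On every network in $\mathcal C_\varepsilon$, and for any $d^m$,
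\[
\zeta_i(t)\to\varepsilon\Delta(\tau+2h)\,(d_i^u-v^\top d^u).
\]
\end{corollary}

\begin{proof}
The computation leading to \eqref{amp} gives $1/C(s)=\Delta(1+hs)^2(p-qT)(1-T)/s$. As $s\to0$, we have $p-qT\to\varepsilon$ and $(1-T)/s\to\tau+2h$. The matched disturbance only enters through the vanishing signal $e$, so \eqref{ss} applies.
\end{proof}

\subsection*{Unmatched Disturbances}

We now show that these offsets cannot be improved. For $G\not\equiv0$, define
\[
\mu(s)=1+\frac1{\Delta G(s)} ,
\]
and let $Z$ be the discrete set of characteristic roots of an isolated controlled agent. For $s\notin Z$, an input proportional to $e^{st}$ admits a response proportional to $e^{st}$. Since $(Px)_i=x_i-\zeta_i/\Delta$, we obtain the following test. Given signals $x_i(t)$ are the positions in a disturbance-free solution if, for each agent $i$, there are $f\in\mathbb C$ and $s\notin Z$ with $\mu(s)$ finite such that
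\begin{equation}\label{test}
x_i(t)=\Re(fe^{st}),\qquad (P(t)x(t))_i=\Re\big(\mu(s)fe^{st}\big).
\end{equation}
Different agents may have different exponents $s$.

\begin{proposition}\em\label{low}
Let $0<\varepsilon\le1$ and $G\not\equiv0$.
\begin{enumerate}
\item[(a)] If the differences $x_i-x_j$ are bounded in every disturbance-free solution on every network of $\mathcal C_\varepsilon$, then $\mu(\Cp)\cap E_\varepsilon=\emptyset$.
\item[(b)] If $\mu(\Cp)\cap E_\varepsilon=\emptyset$, then $\kappa>\varepsilon\Delta\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $\mu$ is meromorphic and not constant, hence open. If $\mu(\Cp)$ meets $E_\varepsilon$, then the open set $\mu(\Cp\setminus Z)$ meets the interior of $E_\varepsilon$. By density, there is $s\in\Cp\setminus Z$ with
\[
\mu(s)=\cos\varphi+\I\varepsilon'\sin\varphi,\qquad |\varepsilon'|\le\varepsilon,\quad \varphi=2\pi k/N,\quad 0<k<N,\quad N\ge3 .
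\]
The ring with $a_{j,j\pm1}=\Delta(1\pm\varepsilon')/2$ belongs to $\mathcal C_\varepsilon$. On it, the signals $x_j=\Re(e^{\I j\varphi}e^{st})$ satisfy \eqref{test} and have unbounded differences. This is a contradiction.

(b) The function $\Theta=J^{-1}\circ\mu$ maps $\Cp$ holomorphically into the unit disc. From $|J(z)|\le1/|z|$ for $|z|<1$, we get $|\Theta|\le1/|\mu|$. Hence $U(s)=e^{\tau s}\Theta(s)$ satisfies
\[
|U(s)|\le e^{\tau\Re s},\qquad |U(s)|\le\frac{\Delta|C(s)/s|}{|1+\Delta G(s)|}\to0\quad\text{as }|s|\to\infty .
\]
The maximum principle gives $|U|<1$ on $\Cp$. By the Schwarz--Pick lemma, for $0<\sigma\le1$,
\[
1-|U(\sigma)|\ge c\,\sigma,\qquad c=\frac{1-|U(1)|}{1+|U(1)|}>0 .
\]
Thus $|\Theta(\sigma)|\le e^{-\tau'\sigma}$ with $\tau'=\tau+c$. The number $\Theta(\sigma)$ is real, and $J$ is odd and decreasing on $(0,1]$. Therefore, for small $\sigma>0$,
\[
1+\frac{\sigma e^{\tau\sigma}}{\Delta|C(\sigma)|}\ \ge\ |\mu(\sigma)|=J(|\Theta(\sigma)|)\ \ge\ \cosh\tau'\sigma+\varepsilon\sinh\tau'\sigma\ \ge\ 1+\varepsilon\tau'\sigma .
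\]
Letting $\sigma\to0$ gives $\kappa\ge\varepsilon\Delta\tau'>\varepsilon\Delta\tau$.
\end{proof}

Constant errors therefore exclude a thin ellipse. The next result shows that time-varying errors of any size exclude the whole unit disc. Like \eqref{test} and Proposition~\ref{low}(a), it does not use the structure \eqref{sys}, so we state it for general agents.

\begin{proposition}\em\label{circ}
Consider identical real LTI agents of retarded type, with scalar input $-\zeta_i$, scalar output $x_i$, and transfer function $G$. Assume that $G$ has a pole $\I\omega_0$ on the imaginary axis, and that $G(s)\to0$ as $|s|\to\infty$ in $\Re s\ge0$. Suppose that, for some $\varepsilon\in(0,1]$, the differences $x_i-x_j$ are bounded in every disturbance-free solution on every network of $\mathcal V_\varepsilon$. Then $|\mu|>1$ on $\Cp$. Equivalently,
\begin{equation}\label{circle}
\Re G(s)>-\frac1{2\Delta}\qquad\text{for all } s\in\Cp .
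\end{equation}
\end{proposition}

If \eqref{circle} fails, a nearly one-way chain amplifies some frequency exponentially. Such a chain can be imitated by an undirected graph whose layers shrink geometrically. A long return path, whose layers grow slowly, carries the frequency $\omega_0$ with only polynomial loss. The proof joins the two in a loop, and uses weak modulations of the weights to convert each frequency into the other.

\begin{proof}
Since $\mu$ is open, it suffices to exclude a point $s_*\in\Cp$ with $\rho=|\mu(s_*)|<1$. Suppose there is one.

\emph{Step 1: parameters.} Choose $\beta\in(0,\frac12)$ and $\theta\in(0,1)$ with $\rho+\beta\le\theta^2(1-\beta)$. Then choose integers $R\ge2$ and $m\ge2$, in this order, such that with $n=Rm$,
\begin{equation}\label{par}
\log\frac{1-\beta}{\beta}\le\frac{R\varepsilon}{4},\qquad \theta^m\le\frac{\varepsilon^2}{32n}.
\end{equation}
By Proposition~\ref{low}(a), $\mu$ has no zero in $\Cp$. So $1/\mu$ is holomorphic there, and it vanishes at infinity. By the maximum principle, for each $\sigma\in(0,\Re s_*)$ there is $s_1$ with
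\[
\Re s_1=\sigma,\qquad |\mu(s_1)|\le\rho .
\]
Put $s_0=\sigma+\I\omega_0$, and note that $\mu(s_0)\to1$ as $\sigma\to0$.

\emph{Step 2: amplitudes.} Define $f_{m+1},\dots,f_0$ and $g_{n+1},\dots,g_m$ by the backward recursions
\begin{equation}\label{rec}
\begin{aligned}
f_{m+1}&=0,& f_m&=1,& (1-\beta)f_{k-1}+\beta f_{k+1}&=\mu(s_1)f_k &&(1\le k\le m),\\
g_{n+1}&=0,& g_n&=\frac{\varepsilon}{8n},& \tfrac12g_{k-1}+\tfrac12g_{k+1}&=\mu(s_0)g_k &&(m<k\le n).
\end{aligned}
\end{equation}
We have $|f_{k-1}|\le\theta^2\max(|f_k|,|f_{k+1}|)$, so $|f_k|\le\theta^{m-k}$ by induction. As $\sigma\to0$, we have $g_m\to(n+1-m)g_n$. Fix $\sigma$ so small that $|g_m|\le2ng_n$, and different from the real parts of the points of $Z$. By \eqref{par},
\begin{equation}\label{small}
|f_0|\le\frac\varepsilon4\,g_n,\qquad |g_m|\le\frac\varepsilon4\,f_m .
\end{equation}
For $l=0,1,2$, define the three-phase signals
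\[
X_{k,l}(t)=\Re\big(f_ke^{2\pi\I l/3}e^{s_1t}\big),\qquad
Y_{k,l}(t)=\Re\big(g_ke^{2\pi\I l/3}e^{s_0t}\big).
\]
They satisfy
\begin{equation}\label{three}
\sum_lX_{k,l}=\sum_lY_{k,l}=0,\qquad
\sum_lX_{k,l}^2=\tfrac32|f_k|^2e^{2\sigma t},\qquad
\sum_lY_{k,l}^2=\tfrac32|g_k|^2e^{2\sigma t}.
\end{equation}

\emph{Step 3: a diverging directed network.} Take nodes $(k,l)$, where the stage $k=1,\dots,n$ is counted modulo $n$. Assign to them the signals and weights
\[
(x_{k,l},\alpha_k,\beta_k)=
\begin{cases}
(X_{k,l},\,1-\beta,\,\beta),&1\le k\le m,\\
(Y_{k,l},\,\frac12,\,\frac12),&m<k\le n.
\end{cases}
\]
In the matrix $P(t)$, node $(k,l)$ gives weight $\alpha_k$ to $(k-1,l)$ and weight $\beta_k$ to $(k+1,l)$. The exceptions are the junction between stages $m$ and $m+1$, and the junction between stages $n$ and $1$. There the weight is split among the three nodes $l'=0,1,2$ of the other stage:
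\begin{itemize}
\item $(m,l)$ gives $\beta_m/3$ to $(m+1,l')$, and $(n,l)$ gives $\beta_n/3$ to $(1,l')$;
\item $(1,l)$ gives $\alpha_1(1+\delta_{ll'})/3$ to $(n,l')$, and $(m+1,l)$ gives $\alpha_{m+1}(1+\delta'_{ll'})/3$ to $(m,l')$,
\end{itemize}
where
\[
\delta_{ll'}(t)=\frac{2X_{0,l}Y_{n,l'}}{g_n^2e^{2\sigma t}},\qquad
\delta'_{ll'}(t)=\frac{2Y_{m,l}X_{m,l'}}{f_m^2e^{2\sigma t}} .
\]
By \eqref{small}, these modulations are at most $\varepsilon/2$ in absolute value. By \eqref{three}, they sum to zero over $l'$, so $P(t)$ is stochastic. Again by \eqref{three},
\[
\frac13\sum_{l'}(1+\delta_{ll'})\,x_{n,l'}=X_{0,l},\qquad
\frac13\sum_{l'}(1+\delta'_{ll'})\,x_{m,l'}=Y_{m,l},
\]
\[
\frac13\sum_{l'}x_{m+1,l'}=0=X_{m+1,l},\qquad
\frac13\sum_{l'}x_{1,l'}=0=Y_{n+1,l}.
\]
Thus the junctions supply exactly the boundary terms of \eqref{rec}. It follows that \eqref{test} holds at every node, with $s=s_1$ for $k\le m$ and $s=s_0$ for $k>m$. By \eqref{three}, the spread of the three signals at stage $m$ grows like $e^{\sigma t}$.

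\emph{Step 4: making the network nearly undirected.} By \eqref{par}, $1\le\prod_k(\alpha_k/\beta_k)\le e^{n\varepsilon/4}$. Hence there are positive numbers $M_k$ for which all the ratios
\[
\varrho_k=\frac{M_{k+1}\alpha_{k+1}}{M_k\beta_k}\qquad(k \bmod n)
\]
equal the $n$th root of this product. Scale them so that $\min_kM_k=4/\varepsilon$, and round them up to integers. Then $|\log\varrho_k|\le\varepsilon/2$ for all $k$.

Replace each node $(k,l)$ by a cluster of $M_k$ agents, all with the trajectory $x_{k,l}$. Each agent divides every weight of its node equally among the agents of the target cluster. This preserves \eqref{test}. Multiplying the weights by $\Delta$ gives a network $a_{ij}(t)$ in which all degrees equal $\Delta$.

Let $\bar a_{ij}$ denote these weights without the modulations. If $i$ is in stage $k$ and $j$ is a neighbor in stage $k+1$, then $\bar a_{ji}/\bar a_{ij}=\varrho_k$. So $\bar a_{ij}$ and $\bar a_{ji}$ differ from their mean $c_{ij}$ by at most $c_{ij}\tanh(\varepsilon/4)\le c_{ij}\varepsilon/4$. With the modulations, the relative error is at most $\varepsilon/4+\varepsilon/2+\varepsilon^2/8<\varepsilon$. The graph of the $c_{ij}$ is connected, so the network belongs to $\mathcal V_\varepsilon$. It has a solution with unbounded differences, which is a contradiction.

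Finally, $|1+\Delta G|>|\Delta G|$ is equivalent to \eqref{circle}.
\end{proof}

\begin{corollary}\em\label{coll}
Let a controller for \eqref{sys} be admissible for $\mathcal V_\varepsilon$ for some $\varepsilon>0$. Then $\kappa>\Delta\tau$. Moreover, without disturbances, the same controller achieves consensus on every constant directed graph that has a spanning tree and degrees less than $\Delta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{off}, $G$ has a pole at the origin. Proposition~\ref{circ} gives $\mu(\Cp)\cap E_1=\emptyset$, and Proposition~\ref{low}(b) with $\varepsilon=1$ gives $\kappa>\Delta\tau$.

Let $\lambda\ne0$ be a Laplacian eigenvalue of a graph as in the statement. By Gershgorin's theorem, $|1-\lambda/\Delta|<1$. The corresponding block has the characteristic function $\chi+\lambda\chi G$, where $\chi$ is that of an isolated agent and $\chi G$ is entire. Suppose it has a root $s$ with $\Re s\ge0$. If $\chi(s)=0$, then $s$ is a root for every value of $\lambda$, which contradicts admissibility on undirected graphs. Otherwise $\mu(s)=1-\lambda/\Delta$. This is impossible, since $|\mu|\ge1$ on $\Re s\ge0$ by continuity.
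\end{proof}

It remains to show that time variation alone imposes no positive lower bound on the offset.

\begin{proposition}\em\label{sym}
For $0\le\varepsilon<1$, there are controllers of arbitrarily small offset that are admissible for $\mathcal S_\varepsilon$ and reject constant matched disturbances exactly.
\end{proposition}

\begin{proof}
Use the inner loop \eqref{inner}, and generate $r_i$ from $-\zeta_i(t-\tau)$ by a minimal realization of
\[
C(s)=\frac{k\,(K+S(s))}{1+s},\qquad S(s)=\sum_{j=0}^{m-1}\frac1{1+2^js}.
\]
Fix $\psi\in(0,\pi/2)$ with $\cos\psi>\varepsilon$. Put $K=8/\psi$, $\omega=\psi/(2+2\tau)$ and $\Lambda=2\Delta/(1-\varepsilon)$. Choose $k>0$ with $\Lambda k(K+2/\omega)/\omega\le1/2$. None of these numbers depends on $m$, so $\kappa=1/(k(K+m))$ tends to zero as $m\to\infty$.

Let $\Re s\ge0$, $s\ne0$ and $0<\lambda\le\Lambda$. Then
\[
\Re S\ge0,\qquad |S|\le2/|s|,\qquad |\Im S|\le\sum_j\min\{2^j|s|,\,2^{-j}/|s|\}\le4 .
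\]
If $|s|\ge\omega$, then $|\lambda G|\le1/2$. If $|s|\le\omega$, then $|\arg G|\le\pi/2+4/K+(1+\tau)\omega=\pi/2+\psi$. In both cases $|1+1/(\lambda G)|\ge\cos\psi$. Since $C$ is stable and $C(0)\ne0$, the loop with gain $\lambda$ is exponentially stable, and $\|\lambda G/(1+\lambda G)\|_\infty\le1/\cos\psi$.

Let $L_0$ be the Laplacian of the weights $c_{ij}$. On $\mathbf 1^\perp$ its eigenvalues lie in $(0,\Lambda]$. By symmetry and \eqref{near}, we can write $L(t)=L_0^{1/2}(I+D(t))L_0^{1/2}$ with $\|D(t)\|\le\varepsilon$. In the variable $L_0^{1/2}x$, the network is therefore the feedback connection of $D(t)$ with an exponentially stable system of $\mathcal L_2$ gain at most $1/\cos\psi$. For $d^u=0$, the only forcing is the exponentially decaying error of the inner loop. Since $\varepsilon<\cos\psi$, the small-gain theorem shows that the loop signals are in $\mathcal L_2$. Hence the differences of the states tend to zero.
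\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The strict lower bounds are Proposition~\ref{low} and Corollary~\ref{coll}. The matching upper bounds follow from Proposition~\ref{up} and Corollary~\ref{upoff} as $h\to0$. For $\mathcal V_\varepsilon\subset\mathcal V_1$, we use the controller with parameter $1$. The symmetric case is Proposition~\ref{sym}.
\end{proof}

\begin{remark}\em
In all the diverging networks above, every degree equals $\Delta$ at all times. So normalizing the weights of each agent does not remove the limits.
\end{remark}

\begin{remark}\em
For a fixed controller, the network of Step 3 can be taken with $O(\varepsilon^{-1}\log(2/\varepsilon))$ nodes. The network of Step 4 then has size polynomial in $1/\varepsilon$, but the exponent depends on the controller and the size can be enormous. Theorem~\ref{main} concerns guarantees that hold for all sizes and topologies. It does not say that a given network is unstable.
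\end{remark}

\begin{remark}\em
We have proved that \eqref{circle} is necessary for admissibility on $\mathcal V_\varepsilon$, and we do not claim that it is sufficient. The lower bounds do not cover nonlinear or time-varying controllers, exchange of controller states, or absolute position feedback as in the unmatched design of \cite{ROM}.
\end{remark}

\section{Examples}

Both examples are computed in closed form.

\subsection*{Matched Disturbances}

Let $\tau=0$, and consider the controller proposed in \cite{ROM} for the matched case,
\[
u_i=-\gamma_1\zeta_i-\gamma_2y_i-\gamma_3b_i,\qquad \dot b_i=\gamma_1\zeta_i+\gamma_4y_i .
\]
We take positive gains with $\gamma_2=\gamma_3+\gamma_4$. This differs from the tuning in \cite{ROM}, and makes the characteristic polynomial factor as $(s+\gamma_3)(s^2+\gamma_4s+\gamma_1\lambda)$. It is Hurwitz exactly when $\gamma_1(\Im\lambda)^2<\gamma_4^2\Re\lambda$. Lemma~\ref{ell} gives $(\Im\lambda)^2\le\varepsilon^2\Re\lambda\,(2\Delta-\Re\lambda)$, with equality on the rings with weights $\Delta(1\pm\varepsilon)/2$. Hence the controller is admissible for $\mathcal C_\varepsilon$ if and only if
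\[
\gamma_4\ge\varepsilon\sqrt{2\gamma_1\Delta}.
\]
On the other hand, $G(s)=\gamma_1/(s(s+\gamma_4))$ and $\Re G(\I\omega)=-\gamma_1/(\omega^2+\gamma_4^2)$. By Proposition~\ref{circ}, admissibility for $\mathcal V_\varepsilon$ requires
\[
\gamma_4\ge\sqrt{2\gamma_1\Delta},
\]
however small $\varepsilon>0$ is. With sensor gain errors of $1\%$, allowing the errors to fluctuate multiplies the required damping $\gamma_4$ by at least $100$.

\subsection*{Unmatched Disturbances}

Let $\Delta=1$, $\tau=0.1$\,s and $\varepsilon=0.02$. Consider an agent whose velocity bias differs from $v^\top d^u$ by $1$\,m/s. With $h=\tau/2$, the controller \eqref{inner}--\eqref{outer} leaves a local error of $4$\,mm on every network of $\mathcal C_\varepsilon$. Every controller admissible for this class leaves more than $2$\,mm. Every controller admissible for $\mathcal V_\varepsilon$ leaves more than $100$\,mm, even when it runs on an exactly undirected graph.

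\section{Conclusions}

We have determined the best steady-state rejection of unmatched disturbances by identical, non-communicating LTI controllers that must work on networks of every size. Constant asymmetry $\varepsilon$ costs an offset of $\varepsilon\Delta\tau$, which a leaky integral action approaches. Asymmetry that may vary in time costs $\Delta\tau$, however small it is. For such controllers, robustness on undirected graphs already implies consensus on directed graphs with a spanning tree and degrees below $\Delta$. It remains open how the time-varying limit changes when the graphs are restricted, for instance to lattices of a fixed dimension.

\end{document}
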